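\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\nrm}[2]{\|#1\|_{(0,#2)}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\arcosh}{\operatorname{arcosh}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{remark}{Remark}

\title{Sharp Limits of Time-Limited $\mathcal H_2$-Optimal Model Order Reduction
for Symmetric SISO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-limited $\mathcal H_2$-optimal model order reduction gives up accuracy after a
terminal time $T$ in order to gain accuracy on $[0,T]$. We determine how large this gain
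can be, for any algorithm, when the original system has one input and one output and is
state-space symmetric with decay rate at least $\alpha>0$. For each reduced order $r$, we
prove that the optimal time-limited error is at least an explicit multiple of the optimal
infinite-horizon error. The factor depends only on $r$ and $\theta=\alpha T/(4r)$, and it
is the best possible for all $r$ and $\theta$. For $\theta\le1$, it equals
$\theta^{1/2}(\theta\e^{1-\theta})^{2r}$ up to absolute constants. For $\theta\ge1$, no
reduced system improves on the global infinite-horizon optimum by more than a factor
$3/2$. We then ask which order is needed to come within a factor two of the time-limited
optimum on the whole half-line. In the worst case over the same class, it is asymptotic
to $(4r+1)\log^2(1/\theta)/(4\pi^2)$ as $\theta\to0$. Finally, we show that no such bounds
hold if only the state matrix is symmetric.
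\end{abstract}

\section{Introduction}

The object of this paper is a linear time-invariant system with a single input and a
single output (SISO),
\begin{equation}\label{sys}
\Sigma:\quad \dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\qquad y(t)=Cx(t),
\end{equation}
where $A\in\R^{n\times n}$ is Hurwitz and $B,C^\top\in\R^n$. Model order reduction (MOR)
replaces it by a system
\begin{equation}\label{rom}
\hat\Sigma:\quad \dot{\hat x}(t)=\hat A\hat x(t)+\hat Bu(t),\quad \hat x(0)=0,\qquad
\hat y(t)=\hat C\hat x(t)
\end{equation}
with $\hat A\in\R^{r\times r}$ and $r\ll n$. Classical schemes such as the iterative
rational Krylov algorithm (IRKA) \cite{GAB} measure the error on $[0,\infty)$. If only an
interval $[0,T]$ matters, one can use time-limited balanced truncation \cite{GJ,Ku} or
minimize the time-limited $\mathcal H_2$-error
\[
\|\Sigma-\hat\Sigma\|_{\mathcal H_{2,T}}
=\Big(\int_0^T|C\e^{At}B-\hat C\e^{\hat At}\hat B|^2\,dt\Big)^{1/2}.
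\]
Goyal and Redmann \cite{GR} derived optimality conditions for this error and proposed an
iteration that satisfies them approximately. They observed that it can beat IRKA on
$[0,T]$, and they asked for an exact method. Further conditions and algorithms followed in
\cite{SG,ZSD,DKM1,DKM2}.\smallskip

We ask how much any such method can gain. Let $\cE_r(T)$ be the infimum of the error over
all systems \eqref{rom}, stable or not, so that $\cE_r(\infty)$ is the globally optimal
$\mathcal H_2$-error. Clearly, $\cE_r(T)\le\cE_r(\infty)$. We prove the sharp reverse
inequality for \emph{state-space symmetric} systems, that is,
\begin{equation}\label{sss}
A=A^\top,\qquad C=B^\top,\qquad\text{all eigenvalues of $A$ are at most $-\alpha$}.
\end{equation}
Such systems describe RC circuits and diffusion with collocated actuator and sensor, and
they are the standard class for the analysis of IRKA \cite{FBG}. For $\alpha>0$, the
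inequality reads
\begin{equation}\label{intro}
\cE_r(T)^2\ \ge\ \frac{\cE_r(\infty)^2}{(2r)!^2}\,
\min_{P}\int_0^{2\alpha T}P(t)^2\e^{-t}\,dt,
\end{equation}
where $P$ runs through the monic polynomials of degree $2r$. Neither $n$ nor the condition
number of $A$ appears. A threshold at $T=4r/\alpha$ results. At a fixed fraction of this
time, the gain can be exponentially large in $r$. From this time on, it is at most $3/2$.
\smallskip

We are not aware of an earlier bound of this type. K\"urschner \cite{Ku} compared
time-limited and infinite Gramians and concluded that time-limiting may pay off only for
short horizons or weak damping. The impulse responses of \eqref{sss} are completely
monotone, and approximation of such functions by sums of real exponentials is a classical
subject, see \cite{Ka,Br} and, for recent upper bounds, \cite{Ko}. The closest result that
we know is the infinite-finite range inequality of Erd\'elyi \cite[Theorem 3.1]{Er}. It
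compares the norms on $[0,T]$ and $[0,\infty)$ of a sum of $k$ exponentials with decay rate
at least $\alpha$, provided that $2\alpha T\ge9k$. For an error system, $k=n+r$, so the
horizon grows with the full dimension, and the reduced poles have to be restricted as well.
\smallskip

In Section \ref{sec:setting}, we express $\cE_r(T)$ through linear least squares problems
with doubled real poles. In Section \ref{sec:bounds}, we compare the optimal errors for two
arbitrary terminal times, which contains \eqref{intro}, and we estimate the constant. We
then bound the number of states that time-limiting can save. In Section \ref{sec:examples},
we construct systems which show that the first bound is sharp, that the second one is
asymptotically sharp, and that the assumption $C=B^\top$ cannot be dropped. Section
\ref{sec:concl} contains a summary and open questions.

\section{Optimal Time-Limited Errors and Problem Setting}\label{sec:setting}

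In this section, we fix the class of systems, collect facts on least squares residuals, and
derive a representation of the optimal error. For $T\in(0,\infty]$, we write
$\nrm{\cdot}{T}$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of
$L^2(0,T)$. For $r\ge1$, we set
\[
\cE_r(h,T):=\inf_{\hat A,\hat B,\hat C}\nrm{h-\hat C\e^{\hat A\,\cdot}\hat B}{T},
\]
where all real systems \eqref{rom} of order $r$ are admitted. We omit $h$ if it is clear
from the context. This quantity is nondecreasing in $T$ and Lipschitz continuous in
$h\in L^2(0,T)$. Parallel connection gives
$\cE_{r_1+r_2}(h_1+h_2,T)\le\cE_{r_1}(h_1,T)+\cE_{r_2}(h_2,T)$.

For $\alpha\ge0$, let $\cS_\alpha$ consist of the functions
\begin{equation}\label{cm}
h(t)=\int\e^{-\xi t}\,d\mu(\xi),
\end{equation}
where $\mu\ge0$ is a finite measure with compact support in
$[\alpha,\infty)\cap(0,\infty)$. Diagonalizing $A$ shows that the impulse responses
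$C\e^{At}B$ of the stable systems \eqref{sss} are exactly those with finitely supported
$\mu$. They are dense in $\cS_\alpha$ with respect to $\nrm{\cdot}{\infty}$. Hence, an
inequality between optimal errors holds on $\cS_\alpha$ if and only if it holds for all
stable systems \eqref{sss}.\smallskip

Let $p$ be a real monic polynomial of degree $N$, let $\partial=d/dt$, and let $U_p$ be the
kernel of $p(\partial)$. We denote the inverse Laplace transform of a strictly proper
rational function by square brackets. The functions $[s^k/p(s)]$, $0\le k<N$, form a basis
of $U_p$ that is analytic in $t$ and in the coefficients of $p$. The residual of the best
approximation of $f$ from $U_p$ in $L^2(0,T)$ is denoted by $\cR_pf$. It depends on $T$.
As usual, $H_0^N(0,T)$ is the Sobolev space of functions whose derivatives of order less
than $N$ vanish at $0$ and $T$.

\begin{lem}\label{lem:dual}
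Let $T<\infty$ and let $f$ be smooth. Then $\cR_pf=p(-\partial)v$ for a smooth
$v\in H_0^N(0,T)$, and
\begin{equation}\label{dual}
\langle p(\partial)f,w\rangle=\langle\cR_pf,p(-\partial)w\rangle
\le\nrm{\cR_pf}{T}\,\nrm{p(-\partial)w}{T}
\end{equation}
for all $w\in H_0^N(0,T)$, with equality for $w=v$. Moreover,
\begin{equation}\label{deriv}
\frac{d}{dT}\nrm{\cR_pf}{T}^2=(\cR_pf)(T)^2.
\end{equation}
\end{lem}
\begin{proof}
Solve $p(-\partial)v=\cR_pf$ with zero Cauchy data at $0$. For $u\in U_p$, integration by
parts turns $0=\langle p(-\partial)v,u\rangle$ into a nondegenerate bilinear form in the
Cauchy data of $u$ and $v$ at $T$. The data of $u$ are arbitrary, so those of $v$ vanish.
Since $p(\partial)f=p(\partial)\cR_pf$, another integration by parts gives \eqref{dual}.

Let $\mathbf u$ be a column of basis functions of $U_p$, and set
$G=\int_0^T\mathbf u\mathbf u^\top dt$ and $g=\int_0^Tf\mathbf u\,dt$. Then
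$\nrm{\cR_pf}{T}^2=\int_0^Tf^2dt-g^\top G^{-1}g$. Its derivative is
$(f(T)-\mathbf u(T)^\top G^{-1}g)^2$, which is \eqref{deriv}.
\end{proof}

The next lemma is the familiar sign property of disconjugate boundary value problems.

\begin{lem}\label{lem:pos}
Let $T<\infty$, let $p$ have only real roots, and let $f,g$ be smooth with
$p(\partial)f>0$ and $p(\partial)g>0$ on $[0,T]$. Then the function $v$ from Lemma
\ref{lem:dual} is positive on $(0,T)$, and
\[
(\cR_pf)(T)>0,\qquad(-1)^N(\cR_pf)(0)>0,\qquad\langle\cR_pf,\cR_pg\rangle>0.
\]
The statement remains true if all strict inequalities are replaced by weak ones.
\end{lem}
\begin{proof}
We have $p(\partial)p(-\partial)v=p(\partial)f>0$. By Rolle's theorem, each of the $2N$
first-order factors lowers the number of zeros in $[0,T]$, counted with multiplicity, by at
most one. Thus, $v$ has at most $2N$ zeros. It follows that $v\neq0$ in $(0,T)$ and that the
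zeros at $0$ and $T$ have order exactly $N$. Since $\langle p(\partial)f,v\rangle\ge0$ by
\eqref{dual}, $v$ is positive. At both end points, $\cR_pf=(-1)^Nv^{(N)}$, which gives the
two signs. Furthermore, $\langle\cR_pf,\cR_pg\rangle=\langle v,p(\partial)g\rangle>0$. For
the weak version, add $\varepsilon f_0$ with $p(\partial)f_0=1$ to $f$ and $g$, and let
$\varepsilon\downarrow0$.
\end{proof}

Doubled poles are known from the optimality conditions in \cite{ML,GR,SG}. The following
proposition says that, on $\cS_\alpha$, admitting them does not lower the optimal error.

\begin{prop}\label{prop:rep}
Let $h\in\cS_\alpha$, let $\mu$ be supported in $[\alpha,\beta]$ with $\beta>0$, and let
$\cQ$ be the set of monic polynomials of degree $r$ with all roots in $[-\beta,-\alpha]$.
For $T<\infty$,
\begin{equation}\label{rep}
\cE_r(T)=\min_{q\in\cQ}\nrm{\cR_{q^2}h}{T},
\end{equation}
and the minimum over all real monic $q$ of degree $r$ is the same. The optimal error is
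attained by a function in $U_q$ for some $q\in\cQ$. If $\alpha>0$, then \eqref{rep} and the
attainment also hold for $T=\infty$, and $\cE_r(T)\to\cE_r(\infty)$ as $T\to\infty$.
\end{prop}
\begin{proof}
If $\mu$ has at most $r$ support points, then $h\in U_q$ for some $q\in\cQ$ and there is
nothing to prove. Otherwise, every real monic $q$ of degree $r$ satisfies
\begin{equation}\label{square}
q(\partial)^2h(t)=\int q(-\xi)^2\e^{-\xi t}\,d\mu(\xi)>0.
\end{equation}
Let $T<\infty$. Write $q(s)=\prod_i(s+z_i)$, let $x_i$ be the point of $[\alpha,\beta]$
nearest to $|z_i|$, and set $q_*(s)=\prod_i(s+x_i)$ and
$\kappa=\prod_i\max\{1,|z_i|/\beta\}$. We claim that
\begin{equation}\label{clip}
|q(-\xi)|\ge\kappa|q_*(-\xi)|\quad(\xi\in[\alpha,\beta]),\qquad
|q(\mathrm i\omega)|\le\kappa|q_*(\mathrm i\omega)|\quad(\omega\in\R).
\end{equation}
Indeed, $|z-\xi|\ge\big||z|-\xi\big|$ and
$|\mathrm i\omega+z||\mathrm i\omega+\bar z|\le\omega^2+|z|^2$, so we may assume that all
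$z_i\ge0$. For $0\le z<\alpha$, we have $|z-\xi|\ge|\alpha-\xi|$ and
$\omega^2+z^2\le\omega^2+\alpha^2$. For $z>\beta$, we have $z-\xi\ge(z/\beta)(\beta-\xi)$
and $\omega^2+z^2\le(z/\beta)^2(\omega^2+\beta^2)$. This proves \eqref{clip}.

Let $v$ belong to $h$ and $q_*^2$ as in Lemma \ref{lem:dual}. It is positive by Lemma
\ref{lem:pos}. We use \eqref{square} in the numerator below, and Plancherel's theorem for
the zero extension of $v$ in the denominator. Then \eqref{dual} and \eqref{clip} give
\[
\nrm{\cR_{q^2}h}{T}\ge\frac{\langle q(\partial)^2h,v\rangle}{\nrm{q(-\partial)^2v}{T}}
\ge\frac{\langle q_*(\partial)^2h,v\rangle}{\nrm{q_*(-\partial)^2v}{T}}
=\nrm{\cR_{q_*^2}h}{T}.
\]
Hence, the minimum over all real monic $q$ is attained in the compact set $\cQ$. It is at
most $\cE_r(T)$, because the impulse response of \eqref{rom} lies in $U_q\subset U_{q^2}$
for the characteristic polynomial $q$ of $\hat A$.

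Now, let $q\in\cQ$ be a minimizer and $f=\cR_{q^2}h=h-[P/q^2]$. Differentiating the error
with respect to the coefficients of $q$, with $P$ fixed, shows that $f\perp[Pk/q^3]$ for
all polynomials $k$ of degree less than $r$. Suppose that $q$ does not divide $P$. Then
$\gcd(P,q)$ divides $q/(s+x)$ for some root $-x$ of $q$, and we can choose $k$ with
$Pk\equiv q/(s+x)$ modulo $q$. Since $f\perp U_{q^2}$, it follows that
$f\perp g:=[1/(q^2(s+x))]$. However, $q(\partial)^2g=\e^{-xt}>0$, so
$\langle f,g\rangle=\langle f,\cR_{q^2}g\rangle>0$ by Lemma \ref{lem:pos}. Therefore, $q$
divides $P$. Thus, $[P/q^2]$ lies in $U_q$ and has a realization of order $r$, which proves
\eqref{rep}.

Finally, let $\alpha>0$ and $T_j\to\infty$, and take optimal $g_j\in U_{q_j}$ with
$q_j\in\cQ$. The $g_j$ are bounded in $L^2(0,1)$. Along a subsequence, we thus have
$q_j\to q\in\cQ$ and $g_j\to g\in U_q$ locally uniformly. By Fatou's lemma,
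\[
\cE_r(\infty)\le\nrm{h-g}{\infty}\le\lim_j\cE_r(T_j)\le\cE_r(\infty).
\]
For every $\tilde q\in\cQ$, the distance from $h$ to $U_{\tilde q^2}$ on $(0,\infty)$ is at
least that on $(0,T_j)$, and hence at least $\cE_r(\infty)$. Equality holds for
$\tilde q=q$.
\end{proof}

\section{Lower Bounds for the Time-Limited Error}\label{sec:bounds}

By \eqref{deriv}, the growth of the error with $T$ is governed by the value of the
normalized residual at the terminal time. We first study this value for sums of
exponentials. For $x\in[0,\infty)^N$ and $\xi\ge0$, let $p_x(s)=\prod_i(s+x_i)$. Let
$\varphi_{x,\xi}$ be the function in $U_{p_x(s)(s+\xi)}$ that has norm one in $L^2(0,T)$, is
orthogonal to $U_{p_x}$, and for which $p_x(\partial)\varphi_{x,\xi}$ is a positive multiple
of $\e^{-\xi t}$. By Lemma \ref{lem:pos},
\[
a:=\varphi_{x,\xi}(T)>0,\qquad b:=(-1)^N\varphi_{x,\xi}(0)>0.
\]
The number $a^2$ is the difference of two reproducing kernels at $(T,T)$. Each of them is
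known to be monotone in the exponents, see \cite[Lemma 12.8]{Er}, but we need the
monotonicity of the difference. To obtain it, we differentiate the kernels with respect to
the end point, a device familiar from random matrix theory \cite{TW}.

\begin{lem}\label{lem:key}
For $0<T<\infty$ and $\xi\ge0$, the value $\varphi_{x,\xi}(T)$ is nonincreasing in each
$x_i\in[0,\infty)$.
\end{lem}
\begin{proof}
Let $\cK_x(t_1,t_2)=\mathbf u(t_1)^\top G^{-1}\mathbf u(t_2)$ be the reproducing kernel of
$U_{p_x}$ in $L^2(0,T)$, in the notation of the proof of Lemma \ref{lem:dual}. Set
$y_x=(-1)^{N-1}\cK_x(0,T)$, with $y_x=0$ for $N=0$. A dot denotes $d/dT$. From
$\dot G=\mathbf u(T)\mathbf u(T)^\top$, we get
\begin{equation}\label{kdot}
\frac{d}{dT}\cK_x(0,0)=-y_x^2.
\end{equation}
Rescaling time gives $y_x=Y_N(Tx)/T$, where $Y_N$ is a symmetric analytic function on
$\R^N$. The Legendre polynomials yield $Y_N(0)=(-1)^{N-1}\sum_{k<N}(-1)^k(2k+1)=N$.

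Write $\varphi=\varphi_{x,\xi}$ and $x^+=(x,\xi)$. Since
$\partial\varphi+\xi\varphi\in U_{p_x}$, we have
$\langle\partial\varphi,\varphi\rangle=-\xi$, that is, $b^2-a^2=2\xi$. Together with
$\cK_{x^+}(t_1,t_2)=\cK_x(t_1,t_2)+\varphi(t_1)\varphi(t_2)$, this gives
\begin{equation}\label{mc}
m:=ab=y_{x^+}+y_x,\qquad c:=a^2+\xi=b^2-\xi=\sqrt{m^2+\xi^2}.
\end{equation}
Let $z:=y_{x^+}-y_x=m-2y_x$. As $b^2=\cK_{x^+}(0,0)-\cK_x(0,0)$, equation \eqref{kdot}
shows that $\dot c=-mz$. Since $m\dot m=c\dot c$ and $m>0$, we arrive at
\begin{equation}\label{ode}
\dot m=-cz.
\end{equation}

We prove by induction on $N$ that $Y_N$ is nonnegative and nonincreasing in each variable
on $[0,\infty)^N$. This is trivial for $N=0$. Assume it for $N$. Then $y_x=Y_N(Tx)/T$ is
nonincreasing in $T$, so that $\dot z=-cz-2\dot y_x\ge-cz$. Since
$Tz\to Y_{N+1}(0)-Y_N(0)=1$ as $T\to0$, it follows that $z>0$ for all $T$. In particular,
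$Y_{N+1}\ge0$.

Next, let $w:=\partial m/\partial\xi=\partial z/\partial\xi$. It equals the last partial
derivative of $Y_{N+1}$ at $Tx^+$, so it stays bounded as $T\to0$. Differentiating
\eqref{ode} with respect to $\xi$ gives
\[
\dot w=-\kappa w-\frac{\xi z}{c}\le-\kappa w,\qquad\kappa:=c+\frac{mz}{c}\ge m.
\]
Hence, $w(T)\exp\big(\int_1^T\kappa\big)$ is nonincreasing in $T$. It tends to zero as
$T\to0$, because $Tm\to2N+1$ makes $\kappa$ nonintegrable at $0$. Therefore, $w\le0$. By
symmetry, all partial derivatives of $Y_{N+1}$ are nonpositive, and the induction is
complete.

By \eqref{mc}, $m$ is nonincreasing in each $x_i$, and so is $a^2=\sqrt{m^2+\xi^2}-\xi$.
\end{proof}

We can now compare the optimal errors for any two terminal times. Define
\[
\nu_N(T):=\min\big\{\nrm{P(t)\e^{-\alpha t}}{T}:\ P\text{ monic of degree }N\big\}.
\]

\begin{thm}\label{thm:main}
Let $\alpha\ge0$, $h\in\cS_\alpha$, $r\ge1$ and $0<T\le S<\infty$. Then
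\begin{equation}\label{main}
\cE_r(T)\ \ge\ \frac{\nu_{2r}(T)}{\nu_{2r}(S)}\,\cE_r(S).
\end{equation}
If $\alpha>0$, this also holds for $S=\infty$. For $\alpha=0$, the factor is
$(T/S)^{2r+1/2}$.
\end{thm}
\begin{proof}
We may assume that $\mu$ has more than $r$ support points. Fix $q\in\cQ$ and write
$q^2=p_x$ with $x\in[\alpha,\beta]^N$ and $N=2r$. For an arbitrary terminal time $T$, let
$f=\cR_{p_x}h$, $d(T)=\nrm{f}{T}$ and $\varphi=\varphi_{x,\alpha}$. By \eqref{square} and
Lemma \ref{lem:pos}, $f(T)>0$. For $\tilde p(s)=p_x(s)(s+\alpha)$, we have
\[
\tilde p(\partial)h(t)=\int q(-\xi)^2(\alpha-\xi)\e^{-\xi t}\,d\mu(\xi)\le0.
\]
By the same lemma, $\cR_{\tilde p}h=f-\langle f,\varphi\rangle\varphi$ is nonpositive at
$T$. Using Lemma \ref{lem:key} in the last step, we obtain
\[
0<f(T)\le\langle f,\varphi\rangle\varphi(T)\le d(T)\,\varphi_{x,\alpha}(T)
\le d(T)\,\varphi_{(\alpha,\dots,\alpha),\alpha}(T).
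\]
The residual of $t^N\e^{-\alpha t}$ with respect to $U_{(s+\alpha)^N}$ is
$\nu_N(T)\varphi_{(\alpha,\dots,\alpha),\alpha}$. Applying \eqref{deriv} twice therefore
gives
\[
\frac{d}{dT}\log d(T)^2=\frac{f(T)^2}{d(T)^2}
\le\varphi_{(\alpha,\dots,\alpha),\alpha}(T)^2=\frac{d}{dT}\log\nu_N(T)^2.
\]
Thus, $d/\nu_N$ is nonincreasing for every fixed $q\in\cQ$. We choose $q$ to be a minimizer
in \eqref{rep} for the given $T$. Then $d(T)=\cE_r(T)$ and $d(S)\ge\cE_r(S)$, which proves
\eqref{main}. The case $S=\infty$ follows in the limit by Proposition \ref{prop:rep}. For
$\alpha=0$, rescaling time gives $\nu_N(T)=T^{N+1/2}\nu_N(1)$.
\end{proof}

Let $\alpha>0$, and let $L_j$ denote the Laguerre polynomials. They are orthonormal for
$\e^{-t}dt$ and have leading coefficients $(-1)^j/j!$. With $N=2r$ and
$\theta=\alpha T/(4r)$, the substitution $t\mapsto t/(2\alpha)$ shows that
\[
\frac{\nu_{N}(T)}{\nu_{N}(\infty)}=\rho_r(\theta):=
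\frac1{N!}\min_P\Big(\int_0^{4N\theta}P(t)^2\e^{-t}\,dt\Big)^{1/2},
\]
where $P$ is monic of degree $N$. This proves \eqref{intro}. The threshold $\theta=1$ in
the next proposition corresponds to the known fact that weighted polynomials
$P(t)\e^{-t/2}$ of degree $N$ live on $[0,4N]$, see \cite{ST}.

\begin{prop}\label{prop:rho}
Let $r\ge1$. For $0<\theta\le1$,
\begin{equation}\label{rho1}
\tfrac23\,\theta^{1/2}(\theta\e^{1-\theta})^{2r}\le\rho_r(\theta)
\le3\,\theta^{1/2}(\theta\e^{1-\theta})^{2r}.
\end{equation}
For $\theta>1$, we have $\rho_r(\theta)\ge2/3$ and
\begin{equation}\label{rho2}
1-\rho_r(\theta)^2\le\frac{\theta}{\theta-1}
\exp\Big(-8r\big(\sqrt{\theta(\theta-1)}-\arcosh\sqrt\theta\,\big)\Big).
\end{equation}
\end{prop}
\begin{proof}
Let $u=N\theta$ and $J(P)=\int_0^{4u}P^2\e^{-t}dt$. The probability measure
$d\sigma=dt/(\pi\sqrt{t(4u-t)})$ on $[0,4u]$ has mean $2u$ and satisfies
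$\int\log|t-z|\,d\sigma\ge\log u$ for all complex $z$. As in Szeg\H{o}'s classical
argument, Jensen's inequality gives $J(P)\ge\pi u^{2N+1}\e^{-2u}$. By Stirling's formula,
\begin{equation}\label{stirling}
1\le\frac{N!^2}{2\pi N^{2N+1}\e^{-2N}}\le\e^{1/(6N)}.
\end{equation}
The lower bound in \eqref{rho1} follows, since $\e^{-1/12}/2>4/9$. As $\rho_r$ is
increasing, we also get $\rho_r(\theta)\ge2/3$ for $\theta>1$.

For the upper bound, let $M=\lfloor u\rfloor\le N$. Let $P$ be the product of
$(-1)^MM!\,L_M$ and the monic Chebyshev polynomial of degree $N-M$ for $[0,4u]$. The latter
is bounded by $2u^{N-M}$ on this interval. If $u<1$, then
$J(P)\le4u^{2N}(1-\e^{-4u})\le8\sinh(2)\,u^{2N+1}\e^{-2u}$. If $u\ge1$, then
$J(P)\le4u^{2N-2M}M!^2$. Since $u^{-M}\e^u$ increases on $[M,M+1]$,
\[
(M!\,u^{-M}\e^u)^2\le\big((M+1)!\,(M+1)^{-M-1}\e^{M+1}\big)^2
\le2\pi(M+1)\e^{1/12}\le4\pi\e^{1/12}u.
\]
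In both cases, $J(P)\le18\pi u^{2N+1}\e^{-2u}$, and \eqref{stirling} completes the proof of
\eqref{rho1}.

For \eqref{rho2}, expand $P/N!=\sum_{j\le N}c_jL_j$, where $|c_N|=1$. The Cauchy-Schwarz
inequality gives $\rho_r(\theta)^2\ge1-\varepsilon$ with
$\varepsilon=\int_{4u}^\infty\sum_{j\le N}L_j^2\,\e^{-t}dt$. We apply Parseval's identity to
$\sum_jL_j(t)z^j=\e^{-tz/(1-z)}/(1-z)$ on the circle $|z|=\lambda<1$ and obtain
$\lambda^{2N}\sum_{j\le N}L_j(t)^2\le\e^{2t\lambda/(1+\lambda)}/(1-\lambda^2)$. Hence,
\[
\varepsilon\le\frac{\lambda^{-2N}}{(1-\lambda)^2}
\exp\Big(-4u\,\frac{1-\lambda}{1+\lambda}\Big).
\]
It remains to choose $\lambda=\exp(-2\arcosh\sqrt\theta)$, for which
$1-\lambda\ge\frac{1-\lambda}{1+\lambda}=\sqrt{1-1/\theta}$.
\end{proof}

So far, the order has been fixed. In practice, one often fixes the accuracy and counts
states. We therefore define $r_\infty(r,\theta)$ as the least order $r'$ such that
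\[
\cE_{r'}(h,\infty)\le2\,\cE_r(h,T)\qquad\text{for all }h\in\cS_\alpha.
\]
By scaling, it depends on $\alpha>0$ and $T$ only through $\theta=\alpha T/(4r)$.

We need two known facts. First, let $q$ have negative roots and set
$b_q(\xi)=q(-\xi)/q(\xi)$. The Laplace transform maps the orthogonal complement of $U_{q^2}$
in $L^2(0,\infty)$ onto the multiples of the Blaschke product $b_q^2$ in the Hardy space.
This subspace has the reproducing kernel $b_q(\xi)^2b_q(\eta)^2/(\xi+\eta)$ at $\xi,\eta>0$.
Consequently, \eqref{cm} gives
\begin{equation}\label{blaschke}
\nrm{\cR_{q^2}h}{\infty}^2=\iint\frac{b_q(\xi)^2\,b_q(\eta)^2}{\xi+\eta}\,
d\mu(\xi)\,d\mu(\eta).
\end{equation}
Second, we use Zolotarev's bound in the form of \cite[Section 3]{BT}. For $0<\xi_-<\xi_+$
and $j\ge1$, there is a monic $\tilde q$ of degree $j$ with roots in $[-\xi_+,-\xi_-]$ such
that
\begin{equation}\label{zol}
\max_{\xi\in[\xi_-,\xi_+]}b_{\tilde q}(\xi)^2
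\le4\exp\Big(-\frac{\pi^2j}{\log(4\xi_+/\xi_-)}\Big).
\end{equation}

\begin{thm}\label{thm:order}
Let $r\ge1$. If $\theta\ge1$, then $r_\infty(r,\theta)\le r$. If $0<\theta<1$ and
$\Lambda=\log(1/\theta)$, then
\[
r_\infty(r,\theta)\le\frac{4r+1}{4\pi^2}\,\Lambda^2+c_0\,r\,(1+\Lambda)^{3/2}
\]
with an absolute constant $c_0$.
\end{thm}
\begin{proof}
The first claim follows from Theorem \ref{thm:main} and $\rho_r(\theta)\ge2/3$. For
$\theta<1$, set
\[
\gamma=2r+\tfrac12,\qquad K=\lceil\sqrt\Lambda\,\rceil,\qquad\ell=\Lambda/K,\qquad
\xi_k=\frac{4r}{T}\e^{-k\ell},
\]
so that $\xi_K=\alpha$. We split $h=h_0+\dots+h_K$ by restricting $\mu$ to $[\xi_0,\infty)$
and to $[\xi_k,\xi_{k-1})$, $k=1,\dots,K$. Let $q$ be a minimizer in \eqref{rep} for $h$ and
$T$. By Lemma \ref{lem:pos}, $\langle\cR_{q^2}h_k,\cR_{q^2}(h-h_k)\rangle\ge0$. With
Proposition \ref{prop:rep} for $h_k$, this gives
\[
\cE_r(h_k,T)\le\nrm{\cR_{q^2}h_k}{T}\le\nrm{\cR_{q^2}h}{T}=\cE_r(h,T)=:\varepsilon.
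\]
Since $h_k\in\cS_{\xi_k}$, Theorem \ref{thm:main} and \eqref{rho1} yield
$\cE_r(h_k,\infty)\le\frac32\e^{\gamma k\ell}\varepsilon$ for $k=0,\dots,K$.

For $k\ge1$, we take a minimizer in \eqref{rep} for $h_k$ on $(0,\infty)$ and multiply it by
the polynomial from \eqref{zol} for $[\xi_k,\xi_{k-1}]$ of degree
\[
j_k=\big\lceil\pi^{-2}(\ell+\log4)\big(\gamma k\ell+\log(12K)\big)\big\rceil.
\]
By \eqref{rep} and \eqref{blaschke},
\[
\cE_{r+j_k}(h_k,\infty)\le\frac{\e^{-\gamma k\ell}}{3K}\,\cE_r(h_k,\infty)
\le\frac{\varepsilon}{2K}.
\]
Parallel connection now gives $\cE_{r'}(h,\infty)\le\frac32\varepsilon+\frac12\varepsilon$
for $r'=(K+1)r+\sum_kj_k$. Finally,
\[
r'\le\frac{\gamma\Lambda}{2\pi^2}\big(\Lambda+\ell+(K+1)\log4\big)
+\frac{(\ell+\log4)K\log(12K)}{\pi^2}+(K+1)r+K,
\]
and the claim follows from $\ell\le\sqrt\Lambda$ and $K\le1+\sqrt\Lambda$.
\end{proof}

\section{Extremal Examples}\label{sec:examples}

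In this section, we test the bounds of Section \ref{sec:bounds} on three families of
systems. The first one has only $r+1$ states, whose poles cluster at $-\alpha$:
\begin{equation}\label{cluster}
A=-\diag\big(\alpha+\delta,\alpha+2\delta,\dots,\alpha+(r+1)\delta\big),\qquad
B=C^\top=(1,\dots,1)^\top.
\end{equation}
We also use it for the comparison made in the experiments of \cite{GR}, where both reduced
systems are judged on $[0,T]$. For $\alpha>0$, let $\Gamma_r(\theta)$ be the supremum of
\[
\|\Sigma-\hat\Sigma_\infty\|_{\mathcal H_{2,T}}\big/\cE_r(T)
\]
over all systems \eqref{sss} with $\cE_r(T)>0$ and all their globally
$\mathcal H_2$-optimal reduced systems $\hat\Sigma_\infty$ of order $r$.

\begin{prop}\label{prop:sharp}
For all $\alpha,r,T,S$ admitted in Theorem \ref{thm:main}, the systems \eqref{cluster}
satisfy $\cE_r(T)/\cE_r(S)\to\nu_{2r}(T)/\nu_{2r}(S)$ as $\delta\downarrow0$. Hence, the
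factor in \eqref{main} is the best possible. Moreover,
\begin{equation}\label{gain}
\frac{I_r(\theta)^{1/2}}{\rho_r(\theta)}\le\Gamma_r(\theta)\le\frac1{\rho_r(\theta)},
\qquad I_r(\theta):=\int_0^{8r\theta}L_{2r}(t)^2\e^{-t}\,dt,
\end{equation}
and $I_r(\theta)\to\frac2\pi\arcsin\sqrt\theta$ as $r\to\infty$ for fixed $\theta\in(0,1]$.
\end{prop}
\begin{proof}
Let $h_\delta$ be the impulse response and $N=2r$. By Proposition \ref{prop:rep}, it
suffices to consider $q(s)=\prod_i(s+\alpha+\delta\zeta_i)$ with $\zeta\in[1,r+1]^r$. Set
$F(\zeta)=\sum_{j=1}^{r+1}\prod_i(\zeta_i-j)^2$ and $F_*=\min F>0$. Then
\begin{equation}\label{limit}
\delta^{-N}q(\partial)^2h_\delta(t)
=\sum_{j=1}^{r+1}\prod_{i=1}^r(\zeta_i-j)^2\,\e^{-(\alpha+j\delta)t}
\ \longrightarrow\ \frac{F(\zeta)}{N!}(\partial+\alpha)^N\big(t^N\e^{-\alpha t}\big),
\end{equation}
uniformly in $\zeta$ and for bounded $t$. For $T<\infty$, the residual $\cR_pf$ is
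determined by $p$ and $p(\partial)f$, and it depends continuously on both. Therefore,
\begin{equation}\label{asym}
\delta^{-N}\cE_r(h_\delta,T)\longrightarrow F_*\,\nu_N(T)/N!\,.
\end{equation}
For $\alpha>0$, this extends to $T=\infty$. Indeed, monotonicity in $T$ bounds the limit
inferior from below, and Theorem \ref{thm:main} bounds the limit superior from above. The
first claim follows.

The upper bound in \eqref{gain} holds because
$\|\Sigma-\hat\Sigma_\infty\|_{\mathcal H_{2,T}}\le\cE_r(\infty)$. For the lower bound, let
$g_\delta\in U_{q_\delta}$ be optimal for $h_\delta$ on $(0,\infty)$ as in Proposition
\ref{prop:rep}. The functions $f_\delta=\delta^{-N}(h_\delta-g_\delta)$ are bounded in
$L^2(0,\infty)$, and $q_\delta(\partial)^2f_\delta$ is the left side of \eqref{limit}. Along
a subsequence, they thus converge locally uniformly to $F(\zeta)P(t)\e^{-\alpha t}/N!$ for
some $\zeta$ and some monic $P$ of degree $N$. By Fatou's lemma and \eqref{asym}, the limit
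has norm at most $F_*\nu_N(\infty)/N!$. This forces $F(\zeta)=F_*$, and $P$ has to be a
multiple of $L_N(2\alpha t)$. Hence,
$\nrm{f_\delta}{T}\to F_*\nu_N(\infty)I_r(\theta)^{1/2}/N!$. Division by \eqref{asym} proves
\eqref{gain}.

Finally, we use the recurrence $tL_j=-(j+1)L_{j+1}+(2j+1)L_j-jL_{j-1}$. It shows that the
moments of $t/N$ under $L_N^2\e^{-t}dt$ converge to those of $2-2\cos\vartheta$, with
$\vartheta$ uniform on $[0,\pi]$. Thus, $t/(4N)$ converges in distribution to the arcsine
law on $[0,1]$.
\end{proof}

Propositions \ref{prop:rho} and \ref{prop:sharp} together describe the largest possible
gain on $[0,T]$. For fixed $\theta<1$, it grows with the exact order
$(\theta\e^{1-\theta})^{-2r}$ as $r\to\infty$. For $\theta\ge1$, it is at most $3/2$, and for
fixed $\theta>1$ it tends to one exponentially fast in $r$.\smallskip

In the second example, the poles are spread over all time scales between $T/(4r)$ and
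$1/\alpha$. Averaging the logarithm of a Blaschke product, as we do below, is an idea of
Newman \cite{Ne}.

\begin{prop}\label{prop:order}
Let $r\ge1$ and $\Lambda=\log(1/\theta)\ge1$. Then
\[
r_\infty(r,\theta)\ge\frac{4r+1}{4\pi^2}\,\Lambda^2
-\frac{\Lambda}{\pi^2}\big(2r\log(2\e)+\log(6\Lambda)\big).
\]
Consequently, $r_\infty(r,\theta)\sim(4r+1)\Lambda^2/(4\pi^2)$ as $\theta\to0$, uniformly in
$r$.
\end{prop}
\begin{proof}
With $\gamma=2r+\frac12$ and $\xi(u)=4r\e^{-u}/T$, consider
\[
h(t)=\int_0^\Lambda\e^{\gamma u}\sqrt{\xi(u)}\,\e^{-\xi(u)t}\,du,
\]
which belongs to $\cS_\alpha$. We apply Proposition \ref{prop:rep} with $q(s)=s^r$ and
replace each exponential by its Taylor polynomial of degree $2r-1$. This gives
\begin{equation}\label{small}
\cE_r(T)\le\int_0^\Lambda\e^{\gamma u}\frac{(\xi(u)T)^\gamma}{(2r)!}\,du
=\Lambda\frac{(4r)^\gamma}{(2r)!}\le\Lambda(2\e)^{2r}.
\end{equation}
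On the other hand, \eqref{rep} and \eqref{blaschke} show that, for suitable real $u_i$,
\[
\cE_{r'}(\infty)^2=\int_0^\Lambda\!\!\int_0^\Lambda
\frac{g(u)g(v)}{2\cosh\frac{u-v}2}\,du\,dv,\qquad
g(u)=\e^{\gamma u}\prod_{i=1}^{r'}\tanh^2\frac{u-u_i}{2}.
\]
Divide $[0,\Lambda]$ into $\lceil\Lambda\rceil\le2\Lambda$ equal cells. If $u$ and $v$ lie in
the same cell, the denominator is at most $5/2$. We drop all other pairs and use the
inequalities of Cauchy-Schwarz and Jensen:
\[
\cE_{r'}(\infty)^2\ge\frac1{5\Lambda}\Big(\int_0^\Lambda g\,du\Big)^2
\ge\frac\Lambda5\exp\Big(\frac2\Lambda\int_0^\Lambda\log g\,du\Big).
\]
Since $\int_\R\log|\tanh(u/2)|\,du=-\pi^2/2$ and the integrand is negative, we obtain
\[
\cE_{r'}(\infty)\ge\frac13\exp\Big(\frac{\gamma\Lambda}2-\frac{\pi^2r'}{\Lambda}\Big).
\]
If $\cE_{r'}(\infty)\le2\cE_r(T)$, comparison with \eqref{small} yields the stated bound for
$r'$. The asymptotic formula follows with Theorem \ref{thm:order}.
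\end{proof}

The last example shows that a symmetric and well-conditioned matrix $A$ is not enough.
Without $C=B^\top$, even the zero system can do better on $[0,T]$ than every system of a
given order does on $[0,\infty)$, by an arbitrary factor.

\begin{prop}\label{prop:nonsym}
Let $\alpha,T,\varepsilon>0$ and $r'\ge1$. There is a system \eqref{sys} with diagonal $A$
and eigenvalues in $[-2\alpha,-\alpha]$ such that
$\|\Sigma\|_{\mathcal H_{2,T}}<\varepsilon\,\cE_{r'}(\infty)$.
\end{prop}
\begin{proof}
Let $f$ be the indicator function of $[T+2r',T+2r'+1]$. For $t\in(T,T+1)$, the matrix
$\big(f(t+2i+2j)\big)_{i,j=0}^{r'}$ is a permutation matrix. For an impulse response of order
$r'$, the corresponding matrix factors through $\R^{r'}$ and is singular. Convergence in
$L^2$ implies convergence almost everywhere along a subsequence, so $\cE_{r'}(f,\infty)>0$.
At the same time, $\nrm{f}{T}=0$.

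The functions $\e^{-\xi t}$, $\xi\in[\alpha,2\alpha]$, span a dense subspace of
$L^2(0,\infty)$, because a Laplace transform that vanishes on an interval vanishes
identically. Any linear combination of them that is close enough to $f$ is the impulse
response of a system as claimed.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined how far time-limited $\mathcal H_2$-optimal MOR can improve on its
infinite-horizon counterpart for state-space symmetric SISO systems. At equal order, the
ratio $\cE_r(\infty)/\cE_r(T)$ is at most $1/\rho_r(\theta)$, and this value is approached by
systems with $r+1$ states. A gain of more than $3/2$ requires $T<4r/\alpha$. At equal
accuracy, up to a factor two, the infinite horizon costs at most a factor
$O(1+\log^2(1/\theta))$ in the order, and we have found the sharp leading constant as
$\theta\to0$. These limits apply to the iteration of \cite{GR} and to any exact successor
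of it.

Our comparison is with the global $\mathcal H_2$-optimum, so it does not cover a poor local
optimum at which IRKA may stop. The proofs also rely on the scalar positivity in
\eqref{square}. Whether \eqref{main} holds with the same factor for symmetric systems with
several inputs and outputs remains open.

\end{document}
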